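# A Sharp Sampling Threshold for the Variational Selection of Shallow tanh Dictionaries under Gaussian Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward solution operator $(Tf)(x)=\mathbb E[f(X_\tau)\mid X_0=x]$ of a Markov process can be compressed to a space of observables selected by minimizing an empirical invariance defect. Xu, Valva, Gao, and Ishikawa prove that this selection is quasi-optimal if the sampling error is small uniformly over the candidates. They leave that hypothesis unverified for neural dictionaries. We determine how many sample points the selection needs for the standard Gaussian measure on $\mathbb R^d$ and tanh networks with bounded parameters and one hidden layer of fixed width $p\ge2$, as $d\to\infty$. Although the networks have $O(d)$ parameters, the threshold is $d^k$ for an integer $k$ with $2p-1\le k\le 2^p-1$. No positive quadrature rule with $o(d^k)$ nodes keeps the sampling error away from one. With $o(d^k)$ independent points, a space of maximal defect can have a vanishing computed objective. For networks without biases, $k=2p-1$ and we find the exact constant. With $n\sim\gamma d^k/k!$ independent points, an exact estimator, and vanishing optimization tolerance, the selected objective exceeds the best one by at most the factor $1+1/\gamma$, up to a vanishing additive term and under a moment condition. This factor cannot be improved. Under the same conditions, a candidate-dependent trimming of the sample gives the factor one with $d\,(\log d)^{2k+2}$ points.

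**Key words.** Kolmogorov backward equation, Koopman operator, Galerkin approximation, dictionary learning, sampling discretization, lower bounds

**MSC codes.** 37M10, 41A17, 60J35, 65D32, 68T07

## 1. Introduction

A reduced linear model of a dynamical system is useful when its observables are nearly invariant under the evolution. Invariance is measured by a ratio of two norms, and in computations both norms are replaced by sums over sample points. When the observables are optimized on the same points, the optimizer may exploit the sample.

Extended dynamic mode decomposition uses a fixed dictionary [2]. Neural dictionaries have been trained by prediction errors, variational scores, and spectral residuals [3, 4, 5], and invariance diagnostics have been used to compare dictionaries [6]. The backward-solution-operator method of Xu, Valva, Gao, and Ishikawa [1] first estimates the operator and then searches a family of spaces. Its selection theorem [1, Theorem 4.2] involves the sample only through a relative sampling error $\eta_\Theta$, taken uniformly over the family. For tanh networks with trainable hidden weights, the control of $\eta_\Theta$ is left as a hypothesis [1, section 4.1].

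For a linear space, relative sampling errors are well understood [7, 8]. For nonlinear classes, sufficient conditions are known in terms of the supremum norms and covering numbers of the normalized class [9], and for shallow ReLU networks whose weights are bounded relative to their norm [10]. Exact identification and sampling at regular parameters are studied in [11, 12]. Lower bounds for recovering a network from point values are proved in [13, 14] by means of bumps built from several layers. To our knowledge, these results do not give the sample size for the family in [1]. That family has one hidden layer and bounded parameters, but it contains functions of arbitrarily small norm, which orthonormalization magnifies.

We determine this sample size for the standard Gaussian measure on $\mathbb R^d$, with the width $p\ge2$ fixed and $d\to\infty$. It is governed by an integer $k$, the effective degree, which depends only on $p$ and on the range of the biases. It satisfies $2p-1\le k\le2^p-1$ and equals $2p-1$ without biases. We prove the following.

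- **Every quadrature rule.** A rule with positive weights needs order $d^k$ nodes to keep $\eta_\Theta$ away from one. For the exact Ornstein–Uhlenbeck operator and at least two trainable outputs, it needs order $d^{4p-1}$ (Theorem 3.1).
- **A matching upper bound.** With $n\gg d^k$ independent points, the selection is quasi-optimal with constant one, up to a vanishing additive term. This holds for every Markov-kernel estimator that is independent of the points, under moment conditions (Theorems 3.2 and 4.1). The hypothesis $\eta_\Theta<1$ is not needed.
- **Failure below the threshold, and the exact constant.** With $n\ll d^k$ independent points, the selection can fail for uncoupled harmonic oscillators. Without biases and with $n\sim\gamma d^k/k!$, the worst-case loss in the objective is exactly the factor $1+1/\gamma$ (Theorems 4.1 and 4.2).
- **A remedy.** If each candidate discards the points that are outliers in its own hidden directions, then $d(\log d)^{2k+2}$ points suffice, under the same assumptions as the upper bound (Theorem 4.3).

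Several ingredients are known. Networks with small weights reproduce polynomials [15, 16]. Divided differences describe limits of tanh networks [17], and clearing denominators turns such networks into exponential sums [11]. Discretizing the $2k$th moments of linear functionals takes order $d^k$ points [18, 19, 20]. We use the averaging argument from that literature, Bourgain's separation of a few large sample values [21], and the fact that lower bounds on empirical norms need few samples [22]. What is added here is the exact growth exponent of the whole normalized network class, its sharp constant without biases, and the resulting quasi-optimality constant.

Section 2 gives the setting. Section 3 treats the sampling error and section 4 the selection. Section 5 concludes, and the proofs are in the appendices.

## 2. Preliminaries

**Notation.** Throughout, $\rho$ is the standard Gaussian measure on $\mathbb R^d$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to real $L^2(\rho)$, and $|\cdot|$ is the Euclidean norm. A rule consists of nodes $x_1,\dots,x_n$ and positive weights $w_j$ with sum one. It defines the seminorm $\|f\|_n^2=\sum_jw_jf(x_j)^2$. *Independent points* are independent nodes with law $\rho$ and weights $1/n$. The orthogonal projections onto $V$ for the two inner products are $P_V$ and $\widehat P_V$.

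Limits are taken as $d\to\infty$. The symbols $o_P(1)$ and $O_P(1)$ denote terms that tend to zero, or are bounded, in probability. Constants $c,C>0$ may depend on the fixed parameters $p,B,\beta,m,q,\alpha,A$ introduced below, but not on $d$ or $n$.

### 2.1. The variational Galerkin step

We recall the setting of [1]. Let $T$ be a Markov operator that is bounded on $L^2(\rho)$, let $\widehat T$ be a linear estimator of it, and let $\mathcal G=\{g_1,\dots,g_q\}$ be the reconstruction observables. For $\alpha>0$, the objective of a space $V$ is

$$\mathcal J(V)=\|(I-P_V)T|_V\|^2+\alpha\max_j\|(I-P_V)g_j\|^2 .$$

For a candidate $V=V_\theta$, $\theta\in\Theta$, on which $\|\cdot\|_n$ is a norm, the computed objective is

$$\widehat{\mathcal J}(\theta)=\sup_{v\in V\setminus\{0\}}\frac{\|(I-\widehat P_V)\widehat Tv\|_n^2}{\|v\|_n^2}+\alpha\max_j\|(I-\widehat P_V)g_j\|_n^2 .$$

We call $\widehat V=V_{\widehat\theta}$ *admissible* if $\widehat{\mathcal J}(\widehat\theta)\le\inf\widehat{\mathcal J}+\zeta$, where $\zeta\ge0$ is the tolerance. The learning error is $\Delta_\Theta=\sup_\theta\|(\widehat T-T)|_{V_\theta}\|$. The sampling error $\eta_\Theta$ is the supremum of $|\|f\|_n^2-1|$ over all unit vectors $f$ of the spaces $V_\theta+\widehat TV_\theta+\operatorname{span}\mathcal G$.

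Theorem 4.2 of [1] states that if $\eta_\Theta<1$, every admissible space satisfies

$$\mathcal J(\widehat V)^{1/2}\le\kappa^2\Bigl(\inf_\theta\mathcal J(V_\theta)^{1/2}+2\Delta_\Theta+\zeta^{1/2}\Bigr),\qquad\kappa^2=\frac{1+\eta_\Theta}{1-\eta_\Theta}.\tag{2.1}$$

We set $\kappa=\infty$ if $\eta_\Theta\ge1$.

### 2.2. Neural dictionaries and their effective degree

Fix $p\ge2$, $B>0$, and $\beta\ge0$, and let $d\ge p$. The class $\mathcal N$ consists of the functions

$$v(x)=a_0+\sum_{i=1}^pa_i\tanh(\omega_i\cdot x+b_i),\qquad a_i\in\mathbb R,\quad|\omega_i|\le B,\quad|b_i|\le\beta .$$

Fix $2\le m\le p+1$. The candidates $V_\theta$ are all $m$-dimensional spaces spanned by the constant function and $m-1$ networks with a common hidden layer. Bounding the output weights would not change this family, since spans are invariant under scaling.

A *frame* for a hidden layer is a matrix $U\in\mathbb R^{p\times d}$ with orthonormal rows whose row space contains the $\omega_i$. Then $v(x)=F(Ux)$ for a network $F$ on $\mathbb R^p$ with the same Gaussian norm.

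The distortion of a rule on the dictionary is described by

$$\Lambda_+=\sup_{v\in\mathcal N,\ \|v\|=1}\|v\|_n^2,\qquad\Lambda_-=\inf_{v\in\mathcal N,\ \|v\|=1}\|v\|_n^2 .$$

Every $v\in\mathcal N$ belongs to a candidate, and $1\in\mathcal N$. Hence, for every estimator,

$$\Lambda_-\le1\le\Lambda_+\le1+\eta_\Theta,\qquad\Lambda_+/\Lambda_-\le\kappa^2 .\tag{2.2}$$

Let $\mathcal F$ be the closure, under locally uniform convergence on $\mathbb R$, of the univariate networks with $p$ units, slopes in $[-1,1]$, and biases in $[-\beta,\beta]$. The *effective degree* is

$$k=k(p,\beta)=\max\{l:\ t\mapsto t^l\text{ belongs to }\mathcal F\}.$$

**Proposition 2.1 (Effective degree and growth).** *One has $2p-1\le k\le2^p-1$, and $k=2p-1$ if $\beta=0$. Every $v\in\mathcal N$ with frame $U$ satisfies*

$$|v(x)|+|\nabla v(x)|\le C\|v\|\,(1+|Ux|)^k,\qquad x\in\mathbb R^d .\tag{2.3}$$

Thus no cancellation between units, at any combination of scales, produces faster growth than the highest monomial that the class can imitate. Biases can raise the degree: $k(3,\beta)\ge6$ for $\beta\ge1.2$ (Appendix D).

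## 3. The sampling error of neural dictionaries

### 3.1. A lower bound for every rule

For $l\ge1$, put

$$N_l=\prod_{i=0}^{l-1}\frac{d+2i}{1+2i}\ \ge\ \frac{d^l}{(2l-1)!!}.$$

**Theorem 3.1 (Lower bound for quadrature rules).** *Every rule with $n$ nodes has the following properties.*

*(a) $\kappa^2\ge\Lambda_+/\Lambda_-\ge N_k/n$.*

*(b) If $\beta=0$ and $\delta>0$, then $\Lambda_+/\Lambda_-\ge d^k/\bigl((1+\delta)\,k!\,n+C_\delta\bigr)$.*

*(c) Let $m\ge3$, and let $\widehat T=T$ be the Ornstein–Uhlenbeck operator*
$$Tf(x)=\int f\bigl(e^{-\tau}x+(1-e^{-2\tau})^{1/2}z\bigr)\,d\rho(z),\qquad\tau>0 .$$
*Then $\kappa^2\ge N_{4p-1}/n$.*

The theorem is nonasymptotic. It covers trajectory data, importance sampling with normalized weights, and nodes generated by a learned model. For $d=p=20$, the hidden layer has at most 420 parameters, while $N_k\ge N_{39}>1.8\times10^{10}$. The condition $\eta_\Theta\le1/2$ then requires more than $6\times10^9$ nodes.

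### 3.2. Independent points

**Theorem 3.2 (Sharp distortion).** *For $n\ge d^2$ independent points, $\Lambda_-=1-o_P(1)$ and*

$$(1-o_P(1))\Bigl(1+c\,\frac{d^k}{n}\Bigr)\le\Lambda_+\le(1+o_P(1))\Bigl(1+C\,\frac{d^k}{n}\Bigr).\tag{3.1}$$

*If $\beta=0$, then*

$$\Lambda_+=(1+o_P(1))\Bigl(1+\frac{d^{2p-1}}{(2p-1)!\,n}\Bigr).\tag{3.2}$$

The number $d^k/k!$ is asymptotically the dimension of the space of all polynomials of degree at most $k$. A family with $O(d)$ parameters thus needs a sample as large as that dimension. By Theorem 3.1(b), if $\beta=0$ and $n\sim\gamma d^k/k!$, no rule has a limiting ratio $\Lambda_+/\Lambda_-$ below $1/\gamma$, while independent points give $1+1/\gamma$.

The distortion is one-sided. A network can have an empirical norm much larger than its true norm because of its value at a single node. That norm is the denominator of the computed defect, so the error favors the network.

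## 4. Error analysis for the selected space

### 4.1. Quasi-optimality

The operators and observables may depend on $d$. We use the following condition.

**(E)** The estimator has the form $\widehat Tf(x)=\int f(y)\,\widehat\pi(x,dy)$ for a Markov kernel $\widehat\pi$. This kernel and $\mathcal G$ are fixed before the nodes are drawn. If $X\sim\rho$ and $Y\sim\widehat\pi(X,\cdot)$, then $\mathbb E|u\cdot Y|^{4k+4}\le A$ for all unit vectors $u$. Moreover, $\|g_j\|_{L^4(\rho)}\le A$.

Composition estimators $\widehat Tf=f\circ\widehat\Phi$ have this form. The moment bound on $Y$ holds whenever $\widehat T$ preserves $\rho$. No smoothness of the kernel is assumed.

**Theorem 4.1 (Quasi-optimality without the uniform hypothesis).** *Assume (E), and take $n\ge d^2$ independent points. Then every admissible space satisfies*

$$\mathcal J(\widehat V)^{1/2}\le\Lambda_+^{1/2}\Bigl(\inf_\theta\mathcal J(V_\theta)^{1/2}+2\Delta_\Theta+\zeta^{1/2}+o_P(1)\Bigr).\tag{4.1}$$

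*The factor $\Lambda_+^{1/2}$ tends to one in probability if $n/d^k\to\infty$. It tends to $(1+1/\gamma)^{1/2}$ if $\beta=0$ and $n\sim\gamma d^k/k!$ with $0<\gamma<\infty$.*

Unlike (2.1), this bound contains an additive term. In exchange, it applies where (2.1) gives nothing. In the setting of Theorem 3.1(c) with $\beta=0$, the factor in (2.1) diverges for $n\ll d^{4p-1}$, whereas the factor in (4.1) tends to one for $n\gg d^{2p-1}$.

### 4.2. Examples attaining the bound

Let $d$ be odd, and write $x=(\xi,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathsf R$ be an orthogonal matrix with $\mathsf R^2=-I$. It is the quarter-period map of $(d-1)/2$ uncoupled harmonic oscillators. For $0\le r\le1$, let $\sigma:\mathbb R\to\{-1,1\}$ be measurable, even, and $1$-periodic, with mean $r$ and with $\sigma\equiv1$ if $r=1$. The map

$$\Phi_r(\xi,x')=\bigl(\sigma(d\,\xi)\,\xi,\ \mathsf Rx'\bigr)$$

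is invertible and preserves $\rho$. For $r=1$ it is linear.

**Theorem 4.2 (Sharpness).** *Let $\widehat Tf=Tf=f\circ\Phi_r$, $m=2$, and $\mathcal G=\{1\}$, so that $\Delta_\Theta=0$ and $0\le\mathcal J\le1$. Take $n$ independent points.*

*(a) Let $r=1$, $\beta\ge0$, and $n\ge2$. Then $\inf_\theta\mathcal J(V_\theta)=0$, and there is a sample-dependent candidate with*
$$\mathcal J(V_\theta)=1,\qquad\widehat{\mathcal J}(\theta)=O_P(n/d^k).$$
*Its computed Galerkin operator $\widehat P_{V_\theta}T|_{V_\theta}$ has an eigenvalue $\widehat\mu$ with $|\widehat\mu|^2=O_P(n/d^k)$.*

*(b) Let $\beta=0$, $n\sim\gamma d^k/k!$ with $0<\gamma<\infty$, $r^2<1/(1+\gamma)$, and $\zeta\to0$. Then*
$$\inf_\theta\mathcal J(V_\theta)\to1-r^2,\qquad\mathcal J(\widehat V)=1-o_P(1),$$
*uniformly over all admissible spaces.*

In (a), a worst possible space is admissible for a tolerance of order $n/d^k$. The order $(d^k/n)^{1/2}$ of the factor in (4.1) is therefore necessary. For $n\ll d^k$, a residual test on the same sample accepts an eigenvalue near zero, although $T$ is unitary.

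In (b), the failure persists under exact optimization. The ratio $\mathcal J(\widehat V)/\inf_\theta\mathcal J(V_\theta)$ tends to $1/(1-r^2)$, which approaches $1+1/\gamma$ as $r^2\uparrow1/(1+\gamma)$. Hence the constant in Theorem 4.1 is the best possible.

### 4.3. Trimmed inner products

Theorem 3.1 concerns one rule shared by all candidates. Choose a frame $U_\theta$ for each candidate, and compute its objective instead with the seminorm

$$\|f\|_{n,U_\theta}^2=\frac1n\sum_{j=1}^nf(x_j)^2\,\mathbf 1\{|U_\theta x_j|\le M\}.\tag{4.2}$$

**Theorem 4.3 (Selection with trimming).** *Assume (E). Take $M=\log d$ and $n\ge d(\log d)^{2k+2}$ independent points. Every space that is admissible for the trimmed objective satisfies*

$$\mathcal J(\widehat V)^{1/2}\le(1+o_P(1))\Bigl(\inf_\theta\mathcal J(V_\theta)^{1/2}+2\Delta_\Theta+\zeta^{1/2}\Bigr)+o_P(1).$$

If $n<d$, a nonzero unit $\tanh(\omega\cdot x)$ vanishes at all nodes. The sample size in Theorem 4.3 is thus within logarithmic factors of the least one for which all empirical Gram matrices can be nonsingular.

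## 5. Conclusion

For Gaussian measure and fixed width, the variational selection of [1] has the sampling threshold $d^k$ for independent points. No shared quadrature rule controls the sampling error with a smaller order of nodes. Without biases, the threshold is $d^{2p-1}/(2p-1)!$, and the worst-case loss at that scale is known exactly. Trimming each candidate's sample reduces the requirement to nearly linear in $d$.

The results have three limitations. First, the constants in the upper bounds are not explicit in $p$. Second, with biases the integer $k$ is characterized but not computed in general. Third, the examples concern global near-minimizers, and they do not show that a particular training method finds them.

## Appendix A. Growth of normalized networks

A *limit* of networks will mean a limit both pointwise and in $L^2(\rho)$. Inequalities between $\|\cdot\|$ and $\|\cdot\|_n$ pass to such limits.

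**Lemma A.1.** *Let $|u|=1$. Every odd polynomial in $u\cdot x$ of degree at most $2p-1$ is a limit of networks in $\mathcal N$ with zero biases. For the Ornstein–Uhlenbeck operator, every odd polynomial in $u\cdot x$ of degree at most $4p-1$ is a limit of functions $v+Tv'$, where $v,v'\in\mathcal N$ have a common hidden layer. The convergence is also locally uniform.*

*Proof.* All odd Taylor coefficients $c_j$ of $\tanh$ are nonzero. Let $H_j$ be the monic Hermite polynomials. For odd $K$ and fixed $s$, Taylor's theorem gives

$$\tanh(\varepsilon st)=\sum_{j\le K,\ j\text{ odd}}c_j\varepsilon^j\bigl(s^j+O(\varepsilon^2)\bigr)H_j(t)+O\bigl(\varepsilon^{K+2}|t|^{K+2}\bigr).$$

Take $K=2p-1$ and $p$ distinct positive values $s_i$. The coefficient matrix is $\operatorname{diag}(c_j\varepsilon^j)$ times a matrix that tends to an invertible Vandermonde matrix. Hence output weights of size $O(\varepsilon^{-K})$ reproduce any given odd polynomial of degree at most $K$, with error $O(\varepsilon^2(1+|t|)^{K+2})$.

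The operator $T$ multiplies $H_j(u\cdot x)$ by $e^{-j\tau}$ and preserves the form of this error bound. For the second claim, take $K=4p-1$ and choose the $2p$ numbers $s_i,\ e^{-\tau}s_i$ distinct. ∎

For a function on $\mathbb R$, write $|f|_R=\sup_{|t|\le R}|f(t)|$.

**Lemma A.2.** *One has $k\le2^p-1$. Every univariate network $f$ with at most $p$ units, arbitrary slopes, and biases in $[-\beta,\beta]$ satisfies*

$$|f|_R\le C(R/r)^k|f|_r,\qquad0<r\le R .\tag{A.1}$$

*Moreover, $|f'|_1\le C|f|_1$ if the slopes are bounded by $B$, whatever the biases.*

*Proof.* **Step 1: compactness.** Write $f=E/D$ with

$$D(t)=\prod_{i=1}^p\bigl(\cosh\omega_it+\tanh b_i\,\sinh\omega_it\bigr).$$

Then $\prod_\lambda(\partial_t-\lambda)E=0$, where $\lambda$ runs over the $2^p$ sums $\sum_i\pm\omega_i$.

Let the slopes range over a compact interval, the numbers $\tanh b_i$ over $[-1,1]$, and the initial data of this differential equation over the unit sphere. On this compact set, $E/D$ depends continuously on the parameters as an element of $C^\infty(\mathbb R)$. It is real analytic and vanishes at zero to order at most $2^p-1$. In particular, $|E/D|_1$ is bounded below.

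It follows that the networks with bounded slopes and $|f|_1\le1$ are precompact in $C^\infty(\mathbb R)$. Their nonzero limits are analytic and vanish at zero to order at most $2^p-1$. If all slopes tend to zero, the limit is a polynomial. This proves the first and last assertions.

**Step 2: small intervals.** From now on, $|b_i|\le\beta$. If $f\in\mathcal F$ has a zero of order $l$ at the origin, then $\varepsilon^{-l}f(\varepsilon t)\in\mathcal F$ tends to a nonzero multiple of $t^l$. Thus $l\le k$. By Step 1, networks with slopes in $[-1,1]$ therefore satisfy

$$c\,|f|_1\le\max_{j\le k}|f^{(j)}(0)|\le C|f|_1 .$$

Applying this to $f(R\,\cdot)$ and $f(r\,\cdot)$ proves (A.1) when $R\max_i|\omega_i|\le1$.

**Step 3: comparable slopes.** Since $\tanh$ is odd, we may take all slopes nonnegative. Suppose that they lie in $[\delta,1]$, and let $\lambda_*=\sum_i\omega_i$. The derivative of $e^{-\lambda_*t}E$ solves an equation whose characteristic roots lie in $[-2p,-2\delta]$. Its initial data are $O(|f|_1)$ by Step 1. Solving the first-order factors successively bounds it by $C|f|_1(1+t)^{2^p}e^{-2\delta t}$ for $t\ge0$. Also $D(t)\ge ce^{\lambda_*t}$ there, because the biases are bounded. The same argument applies for $t\le0$, so

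$$\sup_{\mathbb R}|f|\le C_\delta|f|_1 .\tag{A.2}$$

**Step 4: arbitrary slopes.** We use induction on the number of units, with $k=k(p,\beta)$ held fixed. The case of no units is trivial. By dilation, assume that the largest slope is one. By Step 2, it suffices to treat $1\le r\le R$.

Suppose that the ratio $|f|_R/((R/r)^k|f|_r)$ diverges along a sequence $f_l,r_l,R_l$. Pass to a subsequence on which the slopes converge, and write $f_l=g_l+h_l$. Here $g_l$ contains the units whose slopes have positive limits, with a constant chosen so that $g_l(0)=0$. The network $h_l$ has fewer units than $f_l$, and its slopes tend to zero.

We claim that $|g_l|_1=O(|f_l|_1)$. Otherwise, after normalizing and passing to a subsequence, $|g_l|_1=1$ and $|f_l|_1\to0$. By Step 1 and (A.2), a further subsequence of $g_l$ tends to a bounded analytic function $g$ with $g(0)=0$ and $|g|_1=1$, while $h_l$ tends to a polynomial $h$. Since $g+h=0$ on $[-1,1]$, the function $g$ is a bounded polynomial. Thus $g=0$, a contradiction.

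By (A.2), $\sup_{\mathbb R}|g_l|=O(|f_l|_{r_l})$. The induction hypothesis for $h_l$ now gives $|f_l|_{R_l}=O\bigl((R_l/r_l)^k|f_l|_{r_l}\bigr)$, contrary to the choice of the sequence. ∎

For $f\in L^2(\rho)$, let $A_f$ be the symmetric $k$-tensor for which $\langle A_f,x^{\otimes k}\rangle$ is the leading term of the degree-$k$ Hermite component of $f$. The map $f\mapsto A_f$ is linear and commutes with orthogonal changes of variables. In the Frobenius norm,

$$k!\,\|A_f\|_F^2\le\|f\|^2 .\tag{A.3}$$

If $f=F\circ U$ for a frame $U$, then $\langle A_f,x^{\otimes k}\rangle=\langle A_F,(Ux)^{\otimes k}\rangle$.

**Lemma A.3.** *Let $\beta=0$. Then $k=2p-1$. For every $\delta>0$, each network $F$ on $\mathbb R^p$ with $|\omega_i|\le B$ and $\|F\|=1$ satisfies*

$$|F(y)|\le|\langle A_F,y^{\otimes k}\rangle|+\delta|y|^k+C_\delta(1+|y|)^{k-1}.\tag{A.4}$$

*Proof.* The partial fraction expansion of $\tanh$ is $\tanh z=z\,\phi(z^2)$, where

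$$\phi(s)=\sum_{l\ge0}\frac2{s+\lambda_l^2},\qquad\lambda_l=\bigl(l+\tfrac12\bigr)\pi .$$

The divided differences of $\phi$ are

$$\phi[s_1,\dots,s_j]=(-1)^{j-1}\sum_{l\ge0}2\prod_{i\le j}(s_i+\lambda_l^2)^{-1}.$$

Let $\phi_j$ be their value at $s_1=\dots=s_j=0$, and put $z_i=\omega_i\cdot y$. Newton's interpolation formula at the nodes $z_1^2,\dots,z_p^2$ gives

$$F=a_0+\sum_{j=1}^pQ_j\psi_j,\qquad Q_j=\phi_j\sum_{i=1}^pa_iz_i\prod_{l<j}(z_i^2-z_l^2),\qquad\psi_j=\frac{\phi[z_1^2,\dots,z_j^2]}{\phi_j}.$$

Here $Q_j$ is a homogeneous polynomial in $y$ of degree $2j-1$. Moreover, $0<\psi_j\le1$ and $1-\psi_j\le C\sum_iz_i^2$.

For fixed weights, consider the linear map $(a_0,Q_1,\dots,Q_p)\mapsto a_0+\sum_jQ_j\psi_j$ on *all* tuples of homogeneous polynomials of these degrees. It is injective, as the lowest nonzero Taylor term shows. As a map into $L^2$, it depends continuously on the weights, which range over a compact set. Hence $a_0$ and the coefficients of the $Q_j$ are bounded by $C\|F\|$, and

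$$|F(y)|\le C\|F\|(1+|y|)^{2p-1}.$$

By the definition of $k$, dilation, (A.1), and dominated convergence, $y_1^k$ is a limit of such networks. Thus $k\le2p-1$, and Lemma A.1 gives equality.

The terms with $j<p$ are $O((1+|y|)^{k-2})$. Order the units so that $|\omega_p|$ is largest, and let $\varepsilon>0$.

If $|\omega_p|\le\varepsilon$, then $\|F-a_0-\sum_jQ_j\|\le C\varepsilon^2$. By (A.3), $|Q_p(y)-\langle A_F,y^{\otimes k}\rangle|\le C\varepsilon^2|y|^k$. Since $\psi_p\le1$, this gives (A.4) for a suitable $\varepsilon=\varepsilon(\delta)$.

If $|\omega_p|>\varepsilon$, note that only the term $i=p$ survives in $Q_p$. Hence $Q_p=z_p\widetilde Q$ for a polynomial $\widetilde Q$. Taking $\omega_p$ as a coordinate direction shows that $|\widetilde Q(y)|\le C|y|^{k-1}/\varepsilon$. Finally, $|z_p|\psi_p\le C$, because $|z_p|/(z_p^2+\lambda_l^2)\le1/(2\lambda_l)$ and $p\ge2$. This gives (A.4) again. ∎

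## Appendix B. Uniform sampling estimates

In this appendix the points are independent, and $\|\cdot\|_{n,U}$ is defined by (4.2).

**Lemma B.1.** *Assume (E), $M\to\infty$, and $n/(M^{2k}d\log d)\to\infty$. Consider $v,v'\in\mathcal N$ with a common frame $U$ and norms at most one, and let $f=\widehat Tv+v'+ag_j$ with $|a|\le1$. Uniformly over all these choices, $\|f\|_{L^4}\le C$ and*

$$\|f\|_{n,U}\ge\|f\|-o_P(1),\qquad\|v\|_{n,U}\le\|v\|+o_P(1).$$

*Proof.* Fix $0<\delta<1$. By (2.3) and the Arzelà–Ascoli theorem, the networks on $\mathbb R^p$ of norm at most one have a finite $\delta$-net for the norm $\sup_y|F(y)|/(1+|y|)^{k+1}$. The frames have a $\delta d^{-(k+1)/2}$-net in operator norm with at most $(3d^{(k+1)/2}/\delta)^{pd}$ elements. For the nearest net elements $F_0$ and $U_0$, (2.3) gives

$$|F(Ux)-F_0(U_0x)|\le C\delta H(x),\qquad H(x)=\bigl(1+|U_0x|+|x|/\sqrt d\bigr)^{k+1}.$$

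Condition (E) and Jensen's inequality bound the $L^4$ norms of $H$ and $\widehat TH$, and therefore that of $f$. Discretize $a$ as well, and put $G=H+\widehat TH+|g_j|$. Since $\widehat T$ is positive, we obtain at most $\exp(C_\delta d\log d)$ triples $(f_0,G,U_0)$ such that each $f$ satisfies $|f-f_0|\le C\delta G$ for one of them.

The set $E_0=\{|U_0x|\le M-1,\ |x|\le2\sqrt d\}$ has measure $1-o(1)$. For large $d$, it is contained in $\{|Ux|\le M\}$. Hence $Z=(|f_0|-C\delta G)_+^2\mathbf 1_{E_0}$ satisfies

$$0\le Z\le f^2\,\mathbf 1\{|Ux|\le M\},\qquad\mathbb EZ\ge\|f\|^2-C\delta-o(1),\qquad\mathbb EZ^2\le C .$$

For $s\ge0$, we have $\mathbb Ee^{-sZ}\le\exp(-s\mathbb EZ+s^2\mathbb EZ^2/2)$. The sample mean of $Z$ is therefore at least $\mathbb EZ-\delta$, except with probability $\exp(-cn\delta^2)$.

For the upper bound, (2.3) gives

$$v^2\,\mathbf 1\{|Ux|\le M\}\le Z':=\min\bigl\{(|F_0\circ U_0|+C\delta H)^2,\ CM^{2k}\bigr\}.$$

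Here $\mathbb EZ'\le\|v\|^2+C\delta$ and $\mathbb EZ'^2\le C$. By Bernstein's inequality, the sample mean of $Z'$ is at most $\mathbb EZ'+\delta$, except with probability $\exp(-cn\delta^2/M^{2k})$.

Take a union bound over the nets, and then let $\delta\to0$. ∎

Let $v_+$ and $v_-$ denote the parts of $v$ that are even and odd in the first coordinate $\xi$.

**Lemma B.2.** *Let $d^2\le n\le d^{k+2}$ and $S(U)=\{j:|Ux_j|>\log d\}$. With probability tending to one,*

$$\sum_{j\in S(U)}v(x_j)^2\le Cd^k$$

*for all $v\in\mathcal N$ with $\|v\|=1$ and frame $U$. If $\beta=0$, then, uniformly over these $v$,*

$$\sum_{j\in S(U)}v(x_j)^2\le\bigl(\|v_+\|^2+o_P(1)\bigr)\frac{d^k}{k!}.\tag{B.1}$$

*Proof.* Put $s=\lceil d/(\log d)^{3/2}\rceil$. A standard Gaussian $d\times s$ matrix has norm at most $\sqrt d+\sqrt s+t$, except with probability $e^{-t^2/2}$ [23, Theorem II.13]. Take $t^2=4s\log n=o(d)$ and a union bound over at most $n^s$ subsets. With probability tending to one,

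$$\sum_{j\in S}x_jx_j^\top\preceq(1+o(1))\,d\,I\qquad\text{for every }S\text{ with }|S|\le s .\tag{B.2}$$

We may also assume that the first coordinates of all nodes are at most $\log d$ in absolute value.

Put $y_j=Ux_j$. By (B.2), $\sum_{j\in S}|y_j|^2\le2pd$ whenever $|S|\le s$. Since $s(\log d)^2>2pd$ for large $d$, the set $S=S(U)$ has fewer than $s$ elements. Consequently,

$$\sum_{j\in S}(1+|y_j|)^{2l}\le Cd^l,\qquad1\le l\le k .\tag{B.3}$$

The first claim follows from (2.3).

Let $\beta=0$, and let $\tilde x_j$ be $x_j$ with its first coordinate replaced by zero. For $j\in S$, we have $|U\tilde x_j-y_j|\le\log d\le|y_j|$. Hence

$$|\langle A_v,x_j^{\otimes k}-\tilde x_j^{\otimes k}\rangle|\le C|y_j|^{k-1}\log d .$$

The form $\langle A_{v_-},x^{\otimes k}\rangle$ is odd in $\xi$, so it vanishes at $\tilde x_j$. By (A.4), (B.3), and Minkowski's inequality,

$$\Bigl(\sum_{j\in S}v(x_j)^2\Bigr)^{1/2}\le\Bigl(\sum_{j\in S}\langle A_{v_+},\tilde x_j^{\otimes k}\rangle^2\Bigr)^{1/2}+C\delta d^{k/2}+C_\delta d^{(k-1)/2}\log d .$$

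Tensor products of positive semidefinite matrices are positive semidefinite, and (B.2) also holds for the $\tilde x_j$. Therefore

$$\sum_{j\in S}(\tilde x_j\tilde x_j^\top)^{\otimes k}\preceq\Bigl(\sum_{j\in S}\tilde x_j\tilde x_j^\top\Bigr)^{\otimes k}\preceq(1+o(1))\,d^kI .$$

Apply this to $A_{v_+}$, use (A.3), and let $\delta\to0$. ∎

## Appendix C. Proofs of the main results

Below, $h_k=H_k/\sqrt{k!}$ is the normalized Hermite polynomial.

### C.1. Proof of Proposition 2.1

The assertions on $k$ follow from Lemmas A.1–A.3. Write $v=F\circ U$ and $K=\max_{|y|\le1}|F(y)|$. Applying (A.1) on lines through the origin gives $|F(y)|\le CK(1+|y|)^k$. The last assertion of Lemma A.2, applied on lines through $y$, gives

$$|\nabla F(y)|\le C\sup_{|z-y|\le1}|F(z)|\le CK(1+|y|)^k .$$

Thus $|F|\ge K/2$ on a ball of radius $c$ centered in the unit ball. It follows that $K\le C\|F\|$. ∎

### C.2. Proof of Theorem 3.1

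Suppose that $a\|f\|^2\le\|f\|_n^2\le b\|f\|^2$ for all $f(x)=(u\cdot x)^l$ with $|u|=1$. Averaging the lower bound over $u$ gives

$$a\int|x|^{2l}\,d\rho\le\sum_jw_j|x_j|^{2l}.\tag{C.1}$$

The upper bound with $u$ parallel to $x_j$ gives $w_j|x_j|^{2l}\le b\,(2l-1)!!$. Since $\int|x|^{2l}d\rho=(2l-1)!!\,N_l$, we obtain $aN_l\le nb$.

By the definition of $k$, dilation, and (A.1), the function $(u\cdot x)^k$ is a limit of elements of $\mathcal N$. Taking $l=k$, $a=\Lambda_-$, and $b=\Lambda_+$ proves (a), in view of (2.2).

If $m\ge3$, the networks $v,v'$ of Lemma A.1 lie in a common candidate $V$. Hence $v+Tv'\in V+TV$. Taking $l=4p-1$, $a=1-\eta_\Theta$, and $b=1+\eta_\Theta$ proves (c).

For (b), Lemma A.1 gives $w_jh_k(|x_j|)^2\le\Lambda_+$. Also $t^{2k}\le(1+\delta)k!\,h_k(t)^2+C_\delta$ for all $t$. By (C.1),

$$\Lambda_-d^k\le(1+\delta)k!\,n\Lambda_++C_\delta .$$

Since $\Lambda_+\ge1$, the claim follows. ∎

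### C.3. Proof of Theorem 3.2

Apply Lemma B.1 with $\widehat T=I$, $\mathcal G=\{0\}$, and $M=\log d$. Since $\|\cdot\|_n\ge\|\cdot\|_{n,U}$, it gives $\Lambda_-=1-o_P(1)$.

If $n\le d^{k+2}$, write

$$\|v\|_n^2=\|v\|_{n,U}^2+\frac1n\sum_{j\in S(U)}v(x_j)^2 .$$

Lemmas B.1 and B.2 give the upper bounds in (3.1) and (3.2). For $\beta=0$, they give the more precise uniform estimate

$$\|v\|_n^2\le1+\bigl(\|v_+\|^2+o_P(1)\bigr)\frac{d^k}{k!\,n}+o_P(1),\qquad\|v\|=1 .\tag{C.2}$$

If $n>d^{k+2}$, Lemma B.1 also applies with $M=\sqrt d+2\sqrt{\log n}$. With probability at least $1-1/n$, all nodes satisfy $|x_j|\le M$. No node is then discarded, and $\Lambda_+=1+o_P(1)$.

For the lower bounds, take $u=x_1/|x_1|$ and $v(x)=P(u\cdot x)$. Here $P(t)=t^k/\sqrt{(2k-1)!!}$ in general, and $P=h_k$ if $\beta=0$. This is a unit vector and a limit of networks. The numbers $u\cdot x_j$, $j\ge2$, are independent standard Gaussians, so

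$$\Lambda_+\ge\|v\|_n^2=\frac{P(|x_1|)^2}{n}+1+o_P(1).$$

Since $|x_1|^2/d\to1$ in probability, both lower bounds follow. ∎

### C.4. Proof of Theorems 4.1 and 4.3

Let $\|\cdot\|_*$ be the seminorm used for the candidate $V=V_\theta$, trimmed or not. In both cases,

$$\|\cdot\|_{n,U_\theta}\le\|\cdot\|_*\le\|\cdot\|_n ,$$

and Lemma B.1 applies with $M=\log d$. In particular, with probability tending to one, $\|\cdot\|_*$ is a norm on every candidate.

Let $f$ be either $g_j$ or $\widehat Tv$ with $v\in V$ and $\|v\|=1$. For $v'\in V$, apply Lemma B.1 to $(f-v')/(1+\|v'\|)$. Since $\|v'\|\le\|f-v'\|+C$, we obtain

$$\|f-v'\|_*\ge(1-o_P(1))\|f-v'\|-o_P(1).$$

Minimizing over $v'$ gives, uniformly over the candidates,

$$\min_{v'\in V}\|f-v'\|_*\ge\|(I-P_V)f\|-o_P(1).\tag{C.3}$$

Let $\mathcal J_{\widehat T}$ be the objective with $\widehat T$ in place of $T$. The triangle inequality gives $|\mathcal J_{\widehat T}^{1/2}-\mathcal J^{1/2}|\le\Delta_\Theta$ on the candidates. Let $\Lambda_*\ge1$ bound $\|v\|_*^2$ on the unit vectors of all candidates. By (C.3),

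$$\mathcal J_{\widehat T}(V_\theta)^{1/2}\le\Lambda_*^{1/2}\,\widehat{\mathcal J}(\theta)^{1/2}+o_P(1),\qquad\theta\in\Theta .\tag{C.4}$$

The opposite comparison is needed for one candidate only. Fix a nonrandom $V^\circ=V_{\theta^\circ}$ with $\mathcal J(V^\circ)^{1/2}\le\inf_\theta\mathcal J(V_\theta)^{1/2}+1/d$, and an orthonormal basis $\chi_1,\dots,\chi_m$ of it. The $m+q$ functions $(I-P_{V^\circ})\widehat T\chi_i$ and $(I-P_{V^\circ})g_j$ have bounded $L^4$ norms. By Chebyshev's inequality, their empirical Gram matrix differs from the exact one by $o_P(1)$. Also $\|v\|_*\ge(1-o_P(1))\|v\|$ on $V^\circ$. Hence

$$\widehat{\mathcal J}(\theta^\circ)^{1/2}\le\mathcal J_{\widehat T}(V^\circ)^{1/2}+o_P(1).$$

Combine this with (C.4) and with $\widehat{\mathcal J}(\widehat\theta)^{1/2}\le\widehat{\mathcal J}(\theta^\circ)^{1/2}+\zeta^{1/2}$. The result is (4.1) with $\Lambda_*$ in place of $\Lambda_+$.

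Without trimming, take $\Lambda_*=\Lambda_+$, whose limits are given by Theorem 3.2. With trimming, Lemma B.1 allows $\Lambda_*=1+o_P(1)$. ∎

### C.5. Proof of Theorem 4.2

Each candidate is $V=\operatorname{span}\{1,v\}$, and the reconstruction terms vanish. Since $T$ is unitary and $T1=1$,

$$\mathcal J(V)=1-\operatorname{corr}(v,Tv)^2 .$$

The computed Galerkin operator has the eigenvalues $1$ and $\widehat\mu=\operatorname{cov}_n(v,Tv)/\operatorname{var}_n(v)$, where the subscript denotes empirical moments. Moreover,

$$\max\{\widehat{\mathcal J}(\theta),|\widehat\mu|^2\}\le\frac{\|Tv\|_n^2}{\operatorname{var}_n(v)}.\tag{C.5}$$

Write the first node as $x_1=(\xi_1,x_1')$, and put $u=x_1'/|x_1'|$. The matrix $\mathsf R$ is antisymmetric, so $u\perp\mathsf R^\top u$. For $v=P(u\cdot x')$, the functions $v$ and $Tv$ are therefore independent under $\rho$, and $Tv(x_1)=P(0)$.

**(a)** The function $\tanh(B\xi)$ is invariant, so the infimum is zero. For $P(t)=t^k$, we have $\mathbb E\|Tv\|_n^2\le(2k-1)!!$ and

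$$\operatorname{var}_n(v)\ge\frac{(v(x_1)-v(x_2))^2}{2n}=(1+o_P(1))\frac{d^k}{2n}.$$

Replace $P$ by a network that is close enough to it at the finitely many arguments involved. The right-hand side of (C.5) is still $O_P(n/d^k)$, and independence gives $\mathcal J(V)=1$.

**(b)** Since $\beta=0$, we may take $v$ odd with $\|v\|=1$. Put $(Wf)(\xi,x')=f(\xi,\mathsf Rx')$. Then

$$Tv=Wv_++\sigma(d\,\xi)\,Wv_- .$$

The two summands are even and odd in $\xi$, respectively. The function $v_+$ is odd in $x'$, so $W^2v_+=-v_+$ and $\langle Wv_+,v_+\rangle=0$.

The function $\xi\mapsto\sigma(d\,\xi)-r$ has a primitive bounded by $2/d$. By (2.3), $\|\partial_\xi v\|+\|\xi v\|\le C$. Integration by parts in $\xi$ thus gives, uniformly in $v$,

$$\langle Tv,v\rangle=r\langle Wv_-,v_-\rangle+O(1/d).$$

With $s=\|v_-\|^2\in[0,1]$, it follows that

$$\mathcal J(V)\ge1-r^2s^2-o(1)\ge1-r^2s-o(1).\tag{C.6}$$

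For $v$ proportional to $\tanh(B\xi)$, we have $\mathcal J(V)\to1-r^2$. This proves the claim about the infimum.

Next take $v=h_k(u\cdot x')$. By the law of large numbers over the nodes $x_j$, $j\ge2$, we have $\|Tv\|_n^2\to1$ and $\operatorname{var}_n(v)\to1+1/\gamma$ in probability. Lemma A.1 and (C.5) give

$$\inf_\theta\widehat{\mathcal J}(\theta)\le\frac\gamma{1+\gamma}+o_P(1).$$

Now let $v$ be the odd unit vector of any admissible space $\widehat V$. By (C.3) and (C.2),

$$\mathcal J(\widehat V)\le\widehat{\mathcal J}(\widehat\theta)\,\|v\|_n^2+o_P(1)\le\frac\gamma{1+\gamma}\Bigl(1+\frac{1-s}\gamma\Bigr)+o_P(1)=1-\frac s{1+\gamma}+o_P(1).$$

Comparison with (C.6) gives $s\bigl(1/(1+\gamma)-r^2\bigr)\le o_P(1)$. Hence $s=o_P(1)$, and (C.6) yields $\mathcal J(\widehat V)=1-o_P(1)$. ∎

## Appendix D. Biases can raise the effective degree

Let $h(t)=\operatorname{sech}^2(\omega t+b)/\operatorname{sech}^2b$ with $\omega>0$. In the coordinates $\mu=-2\omega\tanh b$ and $\nu=-2\omega^2\operatorname{sech}^2b$, its derivatives at zero of orders $0,\dots,4$ are

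$$1,\qquad\mu,\qquad\nu+\mu^2,\qquad4\mu\nu+\mu^3,\qquad4\nu^2+11\mu^2\nu+\mu^4 .$$

On the curve $\nu=-\mu^2+9\mu-24$, the last three become

$$9\mu-24,\qquad-3\mu^3+36\mu^2-96\mu,\qquad-6\mu^4+27\mu^3+252\mu^2-1728\mu+2304 .$$

All five polynomials have second derivative zero at $\mu=4$. At that point, $\tanh^2b=2/3$ and $|b|<1.2$. Hence $\partial_\mu^2h$, taken along the curve at $\mu=4$, is $O(t^5)$. It is not identically zero, because a moving double pole of $h$ produces a pole of order four.

This function is a limit of second differences. Its primitive vanishing at zero is therefore a limit of networks with three units, and it is $O(t^6)$. After a dilation, Step 2 of Lemma A.2 gives $k(3,\beta)\ge6$ for $\beta\ge1.2$. The restriction to $\beta=0$ in (3.2) thus cannot be dropped.
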